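# Targeting Through Latent Agents: Optimal Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform sets prices or advertising levels for $N$ observable agents. They belong to an unknown bounded-degree network that also contains any number of latent agents. We determine how well the platform can target after $n\le N$ experiments.

Suppose that, among the latent agents, degrees are at most $d$ and total influence is at most $\rho<1$. Up to a power of $\log(n/\log N)$, the minimax payoff loss per agent is $(\log N/n)^{\beta}$, where $\beta=\log(1/\rho)/\log(\sqrt d/\rho)$. Independent coin flips attain this rate, and adaptive experiments cannot improve it. With coin-flip data and polynomial running time, the best exponent is instead $\alpha=\log(1/\rho)/\log(d/\rho)<\beta$, assuming that planted cliques are hard to find. Without latent agents, exponent one is attainable in polynomial time. The main tool is a noise bound that holds simultaneously over all sparsity patterns that latent agents can generate.

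## 1. Introduction

A seller who knows how customers influence one another can profit from treating them differently (Candogan et al. 2012). In practice she must learn these influences, and she sees only part of the population. Ata, Belloni, and Candogan (2018), henceforth ABC, introduced a model of this situation. The outcomes of the observable agents respond to their covariates through a matrix $H^{-1}$, which accounts for all paths through latent agents. ABC estimate this matrix in the $1$- and $\infty$-norms and convert the estimate into advertising levels and prices.

Their guarantees are strongest when neighborhoods grow slowly. In a general bounded-degree network, neighborhoods grow exponentially, and their bound contains a positive power of $N$ (ABC, Corollary 3). They do not give lower bounds. We ask two questions. (i) Is targeting as hard as estimating $H^{-1}$ in those norms? (ii) Can latent agents make it computationally difficult to use the information in the data?

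### 1.1. The Data Required for Targeting

The answers depend on the links from latent agents to other latent agents. Let $d\ge2$ bound the degrees of this subnetwork, and let $\rho<1$ bound its absolute row and column sums. Put

$$
\alpha=\frac{\log(1/\rho)}{\log(d/\rho)},\qquad \beta=\frac{\log(1/\rho)}{\log(\sqrt d/\rho)},\qquad\text{so that }\ \alpha<\beta<\min\{1,2\alpha\}.
$$

Our first result identifies $\beta$ as the minimax exponent for both advertising and pricing (Theorem 3). The squared error of any estimator in the $1$-norm has exponent at most $\alpha$ (Proposition 1). Targeting is therefore strictly easier than the estimation problem through which ABC approach it.

The reason is combinatorial. Paths of length $h$ create about $d^h$ nonzero entries in each row of $H$. An arbitrary pattern of this size can amplify entrywise noise by a factor $d^h$ in the spectral norm. We prove that a pattern generated by latent agents amplifies it by at most about $d^{h/2}$. This holds even if the pattern is chosen after seeing the noise, and regardless of the number of latent agents (Theorem 1).

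### 1.2. Targeting in Polynomial Time

Our second result is that $\alpha$ is the optimal exponent for polynomial-time policies using coin-flip data, under the planted clique hypothesis (Theorem 4). For example, take $d=4$ and $\rho=1/2$. Ignoring logarithmic factors, loss $\epsilon$ is reached with the following numbers of experiments.

| Setting | Experiments |
|---|---|
| No links among latent agents, polynomial time | $\epsilon^{-1}$ suffice |
| Linked latent agents, unlimited computation | $\epsilon^{-2}$ are necessary and sufficient |
| Linked latent agents, coin flips, polynomial time | $\epsilon^{-3}$ are sufficient and, under the hypothesis, necessary |

### 1.3. Related Literature

**Targeting on unknown networks.** Apart from ABC, the closest work is Wang et al. (2026), who study a bandit problem with an exactly sparse response matrix. Their regret bounds involve the square roots of the column support sizes when the support is known, and the sizes themselves when only the sizes are known. A similar contrast separates $\beta$ from $\alpha$. Our response matrix is not exactly sparse, and we attain the square-root behavior without knowing its support.

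**Sparse matrices and latent variables.** For general sparse covariance matrices, thresholding (Bickel and Levina 2008) is optimal, and the spectral and $1$-norm rates coincide (Cai and Zhou 2012). Levina and Vershynin (2012) and Chen et al. (2012) obtain square-root dependence on sparsity for a mask fixed in advance. Theorem 1 is a uniform counterpart of their bounds. Chandrasekaran et al. (2012) and Vinyes and Obozinski (2018) treat latent variables through low-rank structure, which we do not assume. Our preliminary estimator follows Cai et al. (2011), and our debiasing step follows Janková and van de Geer (2015).

**Computational lower bounds.** Planted clique reductions for statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Gao et al. (2017), among others. We borrow Gaussianization and cloning from Ma and Wu (2015) and Brennan et al. (2018). Two further ingredients are needed here. A dense block must be realized in a network of bounded degree. Also, the loss is an average over agents, so a single block is too small to affect it.

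## 2. Model and Preliminaries

The agents form a finite set $V=V_O\cup V_L$, with $|V_O|=N$. In period $t$, the platform chooses $p^{(t)}\in[0,2]^N$. Outcomes satisfy

$$
\lambda_i y_i^{(t)}=a_i+\sum_jG_{ij}y_j^{(t)}+x_i^{(t)}+\xi_i^{(t)} .
$$

For observable agents $x_i^{(t)}=\sigma p_i^{(t)}$, where $\sigma=1$ for advertising and $\sigma=-1$ for pricing. For latent agents $x_i^{(t)}=0$. We take this linear system as primitive and do not restrict the signs of outcomes.

Let $\Lambda=\operatorname{diag}(\lambda_i)$, $M=\Lambda-G$, and $H=M_{OO}-M_{OL}M_{LL}^{-1}M_{LO}$. The platform observes

$$
y_O^{(t)}=v+Wx_O^{(t)}+\varepsilon^{(t)},\qquad W=H^{-1}=[M^{-1}]_{OO},
$$

where $v=[M^{-1}a]_O$ and $\varepsilon^{(t)}=[M^{-1}\xi^{(t)}]_O$.

Fix known constants $\bar a,\bar\lambda\ge1$, integers $2\le d\le\bar d$, and numbers $0<\rho\le\bar\rho<1$.

**Assumption 1.** For all $i$, $|a_i|\le\bar a$ and $1\le\lambda_i\le\bar\lambda$. Each row and column of $G$ has at most $\bar d$ nonzero entries and absolute sum at most $\bar\rho$. The same holds for $G_{LL}$ with $d$ and $\rho$.

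**Assumption 2.** The vectors $\xi^{(t)}$ are i.i.d. and independent of the platform's randomization. They satisfy $E\exp(u^T\xi^{(t)})\le\exp(\|u\|_2^2/2)$ for every $u$.

An *instance* is a network and a shock distribution satisfying these assumptions. Shocks may be correlated across agents. With $e$ the vector of ones, the payoffs are those of ABC with normalized coefficients:

$$
\Pi(p)=e^T(v+Wp)-\tfrac12\|p\|_2^2\quad\text{(advertising)},\qquad
\Pi(p)=p^T(v-Wp)\quad\text{(pricing)}.
$$

A *policy* runs $n$ experiments, possibly adaptively, and returns $\hat p\in[0,2]^N$. Its loss is

$$
R(\hat p)=\frac1N\Big(\max_{p\in[0,2]^N}\Pi(p)-\Pi(\hat p)\Big).
$$

ABC divide by the optimal payoff, which is of order $N$ in their applications. In the *coin-flip design*, all $p_j^{(t)}$ are independent and uniform on $\{0,2\}$. This design and Assumption 2 are more restrictive than the data assumptions of ABC.

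Write $\|A\|_\star=\max\{\|A\|_1,\|A\|_\infty\}$, so that $\|A\|_2\le\|A\|_\star$. The largest absolute entry is $\|A\|_{\max}$, and $A_S$ is $A$ with all entries outside $S$ set to zero. Positive constants $c,C$ depend only on the fixed parameters. Throughout,

$$
\tau=\sqrt{\log N/n},\qquad N\ge3,\qquad n\le N,\qquad \tau\le\tau_0,
$$

where $\tau_0$ is a sufficiently small constant. In particular, $N$ is large.

**Lemma 1.** *(i) The norms $\|H\|_\star$, $\|M^{-1}\|_\star$, $\|W\|_\star$, and $\|v\|_\infty$ are at most $C$. Also, $u^TWu\ge c\|u\|_2^2$ for all $u$.*

*(ii) If $\hat p$ maximizes over $[0,2]^N$ the payoff computed from estimates $(\hat v,\hat W)$, then*

$$
R(\hat p)\le C\big(\|\hat W-W\|_2^2+\|\hat v-v\|_2^2/N\big).
$$

It therefore suffices to estimate $W$ in the spectral norm. All proofs are in the appendices.

## 3. An Estimator for Bounded-Degree Networks

### 3.1. Relay Patterns

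Approximate sparsity records how many entries of a matrix matter. The next definition also records how they arise. Let $C_0=6\bar d^{\,2}$.

**Definition 1.** A *relay graph* is a finite directed graph with distinct nodes $j^-$ and $j^+$ for each $j\in V_O$, and with out-degrees at most $C_0$. For every integer $s\ge0$, each $j^-$ reaches at most $C_0d^s$ nodes within $s$ steps, and each $j^+$ is reached from at most $C_0d^s$ nodes within $s$ steps. Its *$h$-pattern* is

$$
\{(i,j):\operatorname{dist}(j^-,i^+)\le h\}.
$$

The family of all $h$-patterns is $\mathcal S_h$.

An $h$-pattern has at most $C_0d^h$ elements in each row and column. Let $\mathcal H$ be the set of matrices $H$ that arise under Assumption 1.

**Lemma 2.** *For any $H,H'\in\mathcal H$ and $h\ge2$, some $S\in\mathcal S_h$ satisfies $\|H_{S^c}\|_\star+\|H'_{S^c}\|_\star\le C\rho^h$.*

Our main technical result bounds the seminorm

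$$
\|A\|_{(h)}=\max_{S\in\mathcal S_h}\|A_S\|_2 .
$$

**Theorem 1.** *Suppose that a random $N\times N$ matrix $\mathcal E$ satisfies, for every fixed matrix $T$ and every $u>0$,*

$$
P\Big(|\langle T,\mathcal E\rangle|>K_0\big(\|T\|_F\sqrt{u/n}+\|T\|_2\,u/n\big)\Big)\le6e^{-u}.\tag{1}
$$

*If $h\ge2$ and $hd^{h/2}\tau\le1$, then with probability at least $1-C/N$,*

$$
\|\mathcal E\|_{(h)}\le CK_0\,h^2d^{h/2}\tau .
$$

A direct union bound is too costly, because a relay graph can have far more than $N$ relevant nodes. The proof sorts nodes by the number of observable pairs they connect. Nodes that connect many pairs are rare, so their part of the graph has a short description. Nodes that connect few pairs may be numerous, but they contribute few entries. These effects balance at every scale.

### 3.2. The Algorithm

Let $h$ be the largest integer with $(\sqrt d/\rho)^h\le1/(\tau\log^2(1/\tau))$. Discard at most three periods so that $4$ divides $n$. The constants $C_1,C_2$ are chosen in Appendix B.

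> **Algorithm 1** (for coin-flip data).
>
> **Step 1.** For $t\le n/2$, set $u_t=(x_O^{(2t)}-x_O^{(2t-1)})/\sqrt2$ and $z_t=(y_O^{(2t)}-y_O^{(2t-1)})/\sqrt2$. Let $\tilde W_1$ and $\tilde W_2$ be the averages of $z_tu_t^T$ over the first and second halves of these indices.
>
> **Step 2.** For each $i$, minimize $\|g\|_1$ over row vectors with $\|g\tilde W_1-I_{i,\cdot}\|_{\max}\le C_1\tau$, taking $g=0$ if there is none. Set to zero the entries of absolute value at most $2C_2\tau$. These rows form $\check H$.
>
> **Step 3.** Set $\tilde H=2\check H-\check H\tilde W_2\check H$.
>
> **Step 4.** Return $\hat H\in\mathcal H$ that minimizes $\|\tilde H-\hat H\|_{(h)}$ to within $\tau$.

Steps 1–3 take polynomial time. Step 4 involves exponentially many patterns.

### 3.3. Convergence Rates

**Theorem 2.** *For every instance, with probability at least $1-C/N$,*

$$
\|\check H^{-1}-W\|_\star\le C\tau^\alpha
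\qquad\text{and}\qquad
\|\hat H^{-1}-W\|_2\le C\big(\tau\log^2(1/\tau)\big)^\beta .
$$

The first bound follows from standard thresholding arguments. The second rests on Theorem 1.

## 4. Applications to Targeting

Given an estimate $\hat W$, set $\hat v=\bar y-\sigma\hat We$, where $\bar y$ is the average observed outcome vector. The *plug-in policy* maximizes the payoff computed from $(\hat v,\hat W)$. All results below hold for both advertising and pricing, and suprema range over instances.

### 4.1. The Minimax Loss

**Theorem 3.** *(i) With the coin-flip design, the plug-in policy based on $\hat H^{-1}$ satisfies*

$$
\sup ER(\hat p)\le C\Big(\frac{\log N}{n}\,\log^4\frac{n}{\log N}\Big)^{\beta}.
$$

*(ii) Every policy, adaptive or not, satisfies*

$$
\sup ER(\hat p)\ge c\Big(\frac{\log N}{n}\Big)^{\beta}.
$$

*Part (ii) holds even if $\Lambda$ and $a$ are known, all weights are nonnegative, and all shocks are independent standard normal variables.*

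The advertising plug-in does not use $\hat v$. Hence part (ii) and Lemma 1 also show that the spectral rate in Theorem 2 is optimal up to its logarithmic factor. That rate is unavailable in the $1$-norm.

**Proposition 1.** *For every design and estimator, $\sup E\|\hat W-W\|_1^2\ge c(\log N/n)^\alpha$.*

### 4.2. Polynomial-Time Policies

We use the real-arithmetic model with exact Gaussian and uniform sampling. Ma and Wu (2015) discuss discretization for reductions of this kind.

**Hypothesis 1 (planted clique).** Fix $\gamma\in(0,1/2)$. Plant a clique on $\lfloor r^\gamma\rfloor$ uniformly chosen vertices of the random graph $G(2r,1/2)$. No randomized polynomial-time algorithm finds a clique of this size with probability at least $1/2$ for all large $r$.

**Theorem 4.** *Consider the coin-flip design.*

*(i) A polynomial-time policy based on $\check H^{-1}$ satisfies $\sup ER(\hat p)\le C(\log N/n)^\alpha$.*

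*(ii) Let $N=N(n)$ be computable in polynomial time, with $n\le N\le n^{O(1)}$. Under Hypothesis 1, every randomized polynomial-time policy satisfies*

$$
\sup ER(\hat p)\ge \frac{c\,n^{-\alpha}}{\log^2n}\qquad\text{for infinitely many }n.
$$

**Remark 1 (Unlinked latent agents).** If $G_{LL}=0$, or there are no latent agents, each row and column of $H$ has a bounded number of nonzero entries. Inequality (7) below then gives $\|\check H-H\|_\star\le C\tau$, so the policy of part (i) has loss $O(\log N/n)$. Both the slower rate and the computational gap are caused by links among latent agents.

## 5. Examples of Hard Networks

Our lower bounds arrange latent agents in butterfly graphs, the wiring diagrams of the fast Fourier transform. A butterfly spreads the influence of each input evenly over many outputs while keeping all degrees small.

**Lemma 3.** *Let $L\ge1$, $m=d^L$, and $0<w\le\rho^2(\rho/d)^L$. Let $P_1,\dots,P_K,Q_1,\dots,Q_K$ be disjoint subsets of $V_O$, each of size at most $m$. There is a network satisfying Assumption 1, with $\Lambda=I$, nonnegative weights, and $K(L+1)m$ latent agents, for which*

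$$
H=I-B,\qquad W=I+B,\qquad B=w\sum_{k=1}^K\mathbf 1_{P_k}\mathbf 1_{Q_k}^T .
$$

Fix a set $Q\supseteq\bigcup_kQ_k$ of *senders*, disjoint from all $P_k$. A sender is *active* if she belongs to some $Q_k$. A good decision must reveal most of the active senders.

**Lemma 4.** *In this network, suppose that $|P_k|=m_1$ and $|Q_k|\le2m_1$ for all $k$, and that $\theta=m_1w$ is below a small absolute constant. Let $a_L=0$ and $a_O=e-sBe$, where $s\in[0,2]$. Put $p^0=1$ for advertising and $p^0=1/2$ for pricing. Declare $j\in Q$ active when $|\hat p_j-p^0|>\theta/16$. Then at most $512NR(\hat p)/\theta^2$ senders are misclassified.*

For full blocks and maximal weights, misclassifying a sender costs about $\rho^{2L}$. Her effect on $P_k$ has Euclidean norm about $(\rho/\sqrt d)^L$, and its individual entries are about $(\rho/d)^L$. Equating the first quantity with $\tau$ gives the exponent $\beta$. Equating the second with $\tau$ gives $\alpha$.

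## 6. Conclusions

Links among latent agents slow the rate at which a platform can learn to target, and their degree and strength determine the exponent. The optimal rate is faster than any guarantee obtained through the $1$-norm. Under the planted clique hypothesis, it cannot be reached efficiently from coin-flip data.

We have not determined the exact logarithmic factors, and our lower bounds use directed networks. The reduction also uses covariates that are redrawn every period and latent agents that have no shocks of their own. We do not know whether persistent experiments, or informative latent shocks, can remove the computational gap.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** (i) Neumann series give $\|M^{-1}\|_\star\le(1-\bar\rho)^{-1}$ and $\|M_{LL}^{-1}\|_\star\le(1-\rho)^{-1}$. The norm bounds follow. For $z=M^{-1}(u;0)$,

$$
u^TWu=z^TMz\ge(1-\bar\rho)\|z\|_2^2\ge(1-\bar\rho)\|u\|_2^2/\|M\|_2^2 .
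$$

(ii) Let $p^\star$ be optimal, and let $\hat\Pi$ be the estimated payoff. On $[0,2]^N$, the gradient of $\Pi-\hat\Pi$ has norm at most $\eta=\|\hat v-v\|_2+4\sqrt N\|\hat W-W\|_2$. Strong concavity of $\Pi$ and the inequality $\hat\Pi(\hat p)\ge\hat\Pi(p^\star)$ give

$$
c\|\hat p-p^\star\|_2^2\le\Pi(p^\star)-\Pi(\hat p)\le\eta\|\hat p-p^\star\|_2 .
$$

The middle term is therefore at most $\eta^2/c$. ∎

## Appendix B. Proofs of Section 3

**Proof of Lemma 2.** Draw a link $j\to i$ when $G_{ij}\ne0$. Split each observable $j$ into $j^-$, which keeps its outgoing links, and $j^+$, which keeps its incoming links. Add the link $j^-\to j^+$.

Within $s$ steps, $j^-$ reaches at most $\bar d(1+\dots+d^{s-1})\le\bar dd^s$ latent nodes. It therefore reaches at most $(1+\bar dd^s)(\bar d+2)\le3\bar d^{\,2}d^s$ nodes in all. The same count holds backward from $j^+$.

Build this graph for both networks, identify their copies of each $j^\pm$, and keep their latent nodes separate. No path has a node $j^\pm$ in its interior, so the counts at most double. The result is a relay graph. Let $S$ be its $h$-pattern. In the expansion

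$$
H=M_{OO}-\sum_{k\ge0}G_{OL}(\Lambda_{LL}^{-1}G_{LL})^k\Lambda_{LL}^{-1}G_{LO},
$$

the matrix $M_{OO}$ and the terms with $k\le h-2$ are supported on $S$. Term $k$ has $\star$-norm at most $\rho^k$. Sum over $k\ge h-1$, and do the same for $H'$. ∎

The next lemma is a version of an inequality of Bilu and Linial (2006).

**Lemma 5.** *Suppose that $|\mathbf 1_P^TA\mathbf 1_Q|\le\eta\sqrt{|P||Q|}$ for all $P,Q$. Then $\|A\|_2\le2(\eta\log b+\|A\|_\star/b)$ for every $b\ge1$.*

**Proof.** Let $x,y$ be nonnegative unit vectors. Put $f(s)=|\{i:y_i>s\}|$ and $g(t)=|\{j:x_j>t\}|$. Then $\int_0^\infty sf(s)\,ds=\int_0^\infty tg(t)\,dt=1/2$, and

$$
y^TAx=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{y>s\}}^TA\,\mathbf 1_{\{x>t\}}\,ds\,dt .
$$

Where $1/b\le s/t\le b$, the integrand has absolute value at most $\frac\eta2\big(\frac stf(s)+\frac tsg(t)\big)$. This integrates to $\eta\log b$. Where $t<s/b$, the bound $\|A\|_\star f(s)$ integrates to $\|A\|_\star/(2b)$. The remaining region is symmetric. Splitting general unit vectors into positive and negative parts costs a factor of at most two. ∎

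**Proof of Theorem 1.** By scaling, take $K_0=1$.

*Step 1: an event that does not depend on the relay graph.* A *code of size $m$* is a directed graph on $\{1,\dots,m\}$ with out-degrees at most $C_0+1$. Each node may carry a start label from $V_O$, may carry an end label from $V_O$, and may be marked. The code defines a set $T$ of pairs. A pair $(i,j)$ belongs to $T$ if some path leads from start label $j$ to end label $i$, but no such path consists entirely of marked nodes.

For $m\le N^2$, the number of codes is at most

$$
\big[2(N+1)^2(m+1)^{C_0+1}\big]^m\le N^{C_3m}.
$$

Apply (1) to each $\mathbf 1_T$ with $u=(C_3+2)m\log N$, and to each single entry with $u=3\log N$. With probability at least $1-C/N$, we have $\|\mathcal E\|_{\max}\le C\tau$ and

$$
|\langle\mathbf 1_T,\mathcal E\rangle|\le C\big(\tau\sqrt{m|T|}+\tau^2m\|\mathbf 1_T\|_2\big)\tag{2}
$$

for every code of every size $m\le N^2$. The rest of the proof is deterministic on this event.

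*Step 2: counting states.* Fix a relay graph with $h$-pattern $S$, and fix $P,Q\subseteq V_O$. A *state* is a pair $z=(\ell,s)$, where $\ell$ is a node and $s\in\{0,\dots,h\}$. Define

$$
Q_z=\{j\in Q:\operatorname{dist}(j^-,\ell)\le s\},\qquad
P_z=\{i\in P:\operatorname{dist}(\ell,i^+)\le h-s\},
$$

and let $F_z=\sqrt{|P_z||Q_z|}$.

For fixed $s$, each $j$ lies in at most $C_0d^s$ of the sets $Q_z$, and each $i$ lies in at most $C_0d^{h-s}$ of the sets $P_z$. Put $D=(h+1)C_0d^{h/2}$. Cauchy–Schwarz, applied for each $s$, gives

$$
\sum_z\|y_{P_z}\|_2\|x_{Q_z}\|_2\le D\|y\|_2\|x\|_2\quad\text{for all vectors }x,y.\tag{3}
$$

In particular, $\sum_zF_z\le D\sqrt{|P||Q|}$. Let $m_k$ be the number of states with $F_z\ge2^k$. Then

$$
\sum_{k\ge0}2^km_k\le2\sum_zF_z\le2D\sqrt{|P||Q|}.\tag{4}
$$

Since $hd^{h/2}\le1/\tau\le\sqrt N$, we also have $m_k\le DN\le N^2$.

*Step 3: decomposing the pattern.* Link $(\ell,s)$ to $(\ell',s+1)$ when $\ell'=\ell$ or $\ell\to\ell'$. A *route* for $(i,j)\in P\times Q$ is a path of states from $(j^-,0)$ to $(i^+,h)$. A route exists exactly when $(i,j)\in S$. Every state $z$ on it has $(i,j)\in P_z\times Q_z$, and hence $F_z\ge1$.

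Let $S_k$ be the set of pairs with a route on which all states have $F_z\ge2^k$. The sets $T_k=S_k\setminus S_{k+1}$, $k\ge0$, partition $S\cap(P\times Q)$.

Each nonempty $T_k$ has a code of size $m_k$. To obtain it, keep the states with $F_z\ge2^k$, label those of the form $(j^-,0)$ or $(i^+,h)$ with $j\in Q$ or $i\in P$, and mark those with $F_z\ge2^{k+1}$.

Moreover, $T_k$ is covered by the rectangles $P_z\times Q_z$ with $2^k\le F_z<2^{k+1}$. This gives

$$
|T_k|\le4^{k+1}m_k,\qquad\|\mathbf 1_{T_k}\|_2\le2^{k+1}D.\tag{5}
$$

For the second bound, take $x,y\ge0$. Each rectangle contributes at most $F_z\|y_{P_z}\|_2\|x_{Q_z}\|_2$ to $y^T\mathbf 1_{T_k}x$, and (3) bounds the sum.

*Step 4: summing the scales.* By (2), (4), and (5),

$$
|\mathbf 1_P^T\mathcal E_S\mathbf 1_Q|\le C(\tau+D\tau^2)\sum_k2^km_k\le CD\tau\sqrt{|P||Q|},\tag{6}
$$

where we used $D\tau\le2C_0$. Also, $\|\mathcal E_S\|_\star\le C_0d^h\|\mathcal E\|_{\max}\le Cd^h\tau$. Lemma 5 with $b=d^h$ now gives $\|\mathcal E_S\|_2\le Ch^2d^{h/2}\tau$. ∎

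**Proof of Theorem 2.** *Step 1: the matrices $\tilde W_1-W$ and $\tilde W_2-W$ satisfy (1) with $K_0=C$.* We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $U$ has independent centered coordinates bounded by $\sqrt2$, then with probability at least $1-2e^{-u}$,

$$
|U^TAU-EU^TAU|\le C(\|A\|_F\sqrt u+\|A\|_2u).
$$

The coordinates of the $u_t$ have these properties and unit variance. We have $z_t=Wu_t+\eta_t$, where the $\eta_t$ are independent centered sub-Gaussian vectors with bounded parameter, independent of the design. Thus

$$
\langle T,\tilde W_1-W\rangle=\frac4n\sum_{t\le n/4}\big(u_t^TW^TTu_t-\operatorname{tr}W^TT\big)+\frac4n\sum_{t\le n/4}\eta_t^TTu_t .
$$

Hanson–Wright with a block-diagonal matrix bounds the first term as required. It also gives $\sum_t\|Tu_t\|_2^2\le C(n\|T\|_F^2+u\|T\|_2^2)$. Conditionally on the design, $|\sum_t\eta_t^TTu_t|\le C(u\sum_t\|Tu_t\|_2^2)^{1/2}$. Each of these three bounds fails with probability at most $2e^{-u}$, which proves (1). The same argument applies to $\tilde W_2$.

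*Step 2: the preliminary estimator.* With probability at least $1-C/N$, $\|\tilde W_1-W\|_{\max}\le C\tau$. Choose $C_1$ so that, on this event, $\|H\|_\star\|\tilde W_1-W\|_{\max}\le C_1\tau$ for every instance. The row $H_{i,\cdot}$ is then feasible in Step 2 of the algorithm. Hence the minimizer has $\|g\|_1\le\|H\|_\star$, and $\|gW-I_{i,\cdot}\|_{\max}\le2C_1\tau$.

Multiplying on the right by $H$ gives $\|g-H_{i,\cdot}\|_{\max}\le C_2\tau$ for a constant $C_2$. After thresholding,

$$
|\check H_{ij}-H_{ij}|\le3\min\{|H_{ij}|,C_2\tau\}.\tag{7}
$$

Let $\Delta=\check H-H$. Lemma 2 gives $\|\Delta\|_\star\le C(d^k\tau+\rho^k)$ for every $k\ge2$. The largest $k$ with $(d/\rho)^k\le1/\tau$ yields $\|\Delta\|_\star\le C\tau^\alpha$. Since $\tau$ is small, a Neumann series gives the first claim.

*Step 3: the final estimator.* Expanding the definition of $\tilde H$ gives

$$
\tilde H-H=-\Delta W\Delta-\mathcal E,\qquad\mathcal E=\check H(\tilde W_2-W)\check H .
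$$

Condition on the first half of the data, on the event above. Since $\|\check H\|_2\le C$, the matrix $\mathcal E$ satisfies (1) with $K_0=C$. Our choice of $h$ ensures

$$
hd^{h/2}\tau\le1,\qquad h^2d^{h/2}\tau\le C\rho^h\le C\big(\tau\log^2(1/\tau)\big)^\beta .
$$

Masking cannot increase the $\star$-norm, so $\|\Delta W\Delta\|_{(h)}\le C\tau^{2\alpha}\le C\tau^\beta$. Theorem 1 then gives $\|\tilde H-H\|_{(h)}\le C(\tau^\beta+\rho^h)$ with probability at least $1-C/N$. Apply Lemma 2 to $H$ and $\hat H$:

$$
\|\hat H-H\|_2\le\|\hat H-H\|_{(h)}+C\rho^h\le2\|\tilde H-H\|_{(h)}+\tau+C\rho^h .
$$

Both matrices belong to $\mathcal H$, so their inverses are bounded. The second claim follows. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorems 3(i) and 4(i).** We have

$$
\hat v-v=(\bar y-E\bar y)-\sigma(\hat W-W)e,\qquad E\|\bar y-E\bar y\|_2^2\le CN/n .
$$

On the event of Theorem 2, apply Lemma 1(ii). The loss is always bounded, so the complementary event contributes at most $C/N\le C/n$.

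For Theorem 4(i), return $0$ if $\check H$ is singular or the estimated payoff is not concave. By Lemma 1(i), neither occurs on the event of Theorem 2. Otherwise the plug-in decision solves a convex quadratic program. ∎

**Proof of Theorem 3(ii).** Let $L$ be the least positive integer with $\rho^4(\rho^2/d)^L\le\beta\tau^2/40$. Set $m=d^L$ and $w=\rho^2(\rho/d)^L$. Then

$$
w^2m\le\beta\tau^2/40,\qquad c\tau^\beta\le\theta=mw\le C\tau^\beta,\qquad m\le C\tau^{-2(1-\beta)}\le CN^{1-\beta}.
$$

Take $K=\lfloor N/(2m)\rfloor\ge cN^\beta$ butterflies, as constructed in Appendix D. Attach their outputs to fixed disjoint sets $P_k$ of size $m$. Fix a further set $Q$ of $\lfloor Km/2\rfloor\ge cN$ senders.

Assign the senders to the $Km$ inputs by a uniformly random injection. Independently, link each sender to her assigned input with probability $1/2$. Take $a_O=e$, $a_L=0$, and independent standard normal shocks. By Lemma 4, it suffices to show that every rule misclassifies each sender with probability at least $1/4$.

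Fix $j\in Q$. Reveal the assignments and links of all other senders, and all latent shocks. Let $\mathbb P_0$ be the law of the observations when $j$ is inactive, and $\mathbb P_k$ the law when she is linked to butterfly $k$. Her assigned input is uniform among at least $Km/2$ unused inputs. Thus, given that she is active, the law is $\sum_k\pi_k\mathbb P_k$ with $\pi_k\le2/K$.

From the period-$t$ outcomes on $\bigcup_kP_k$, subtract the intercepts, the agents' own covariates, and the known contributions of latent shocks and other senders' outcomes. The residual $Z^{(t)}$ is standard normal under $\mathbb P_0$. Under $\mathbb P_k$, its conditional mean is $wy_j^{(t)}\mathbf 1_{P_k}$. Hence the likelihood ratio is

$$
\mathcal L_k=\prod_{t\le n}\exp\Big(wy_j^{(t)}\mathbf 1_{P_k}^TZ^{(t)}-\tfrac12w^2m\,(y_j^{(t)})^2\Big).
$$

We integrate backward in time. The sets $P_k$ are disjoint, so $E_0\mathcal L_k\mathcal L_{k'}=1$ for $k\ne k'$. For $k=k'$, integrating over $Z^{(t)}$ leaves the factor $\exp(w^2m(y_j^{(t)})^2)$. Given the past and $p^{(t)}$, the variable $y_j^{(t)}$ is normal with unit variance and mean at most $3$ in absolute value. Since $w^2m\le1/4$, this factor has conditional mean at most $\exp(20w^2m)$.

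It follows that $E_0\mathcal L_k^2\le\exp(20nw^2m)\le N^{\beta/2}$, and

$$
\chi^2\Big(\sum_k\pi_k\mathbb P_k\,\Big\|\,\mathbb P_0\Big)\le\frac2KN^{\beta/2}\le1 .
$$

The total variation distance is at most $1/2$, so every rule errs with probability at least $1/4$. Lemma 4 gives average loss at least $c\theta^2\ge c\tau^{2\beta}$. ∎

**Proof of Proposition 1.** Use one butterfly, one fixed sender $j$, and an unknown set $P_1$ of size $m=d^L$. Take $L$ minimal with $w=\rho^2(\rho/d)^L\le c_1\tau$, where $c_1$ is a small constant. Then $mw\ge c\tau^\alpha$ and $m\le C\sqrt N$. Let $a=0$, $\xi_L=0$, and $\xi_O$ be standard normal.

There is a family of $m$-subsets of $V_O\setminus\{j\}$ with pairwise symmetric differences at least $m/2$ and log-cardinality at least $0.2m\log((N-1)/m)$ (Massart 2007, Lemma 4.10). The corresponding matrices $W$ are $mw/2$ apart in the $1$-norm. Since $E(y_j^{(t)})^2\le5$, the Kullback–Leibler divergence between any two data laws is at most $5nw^2m\le5c_1^2m\log N$. For small $c_1$, Fano's inequality shows that, for some member of the family, $\|\hat W-W\|_1\ge mw/4$ with probability at least $1/2$. ∎

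**Proof of Theorem 4(ii).** Suppose that a polynomial-time policy has worst-case expected loss below $c_2n^{-\alpha}/\log^2n$ for all large $n$. For a sufficiently small $c_2$, we contradict Hypothesis 1 with $\gamma=(1-\alpha)/2$.

Given the graph on $2r$ vertices, put $\kappa=\lfloor r^\gamma\rfloor$, $n=8r$, and $N=N(n)$. Split the vertices into fixed halves $U_1,U_2$. The clique meets them in sets $\mathcal K_1,\mathcal K_2$, whose sizes $m_1,m_2$ lie in $[\kappa/3,2\kappa/3]$ with probability $1-o(1)$. Condition on such sets. We may treat their sizes as known, because we can try all values and verify the output.

*Step 1: Gaussian matrices.* Let $\phi_\mu$ be the normal density with mean $\mu=c_3/\sqrt{\log n}$ and unit variance. In the $U_1\times U_2$ adjacency matrix, replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, using rejection sampling from $\phi_0$.

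The function $2\phi_0-\phi_\mu$ is nonnegative below $(\log2)/\mu$. Its negative part therefore has mass at most $n^{-3}$ for small $c_3$. So a fair bit is mapped to within $O(n^{-3})$ of $\phi_0$ in total variation. Up to total error $O(1/n)$, the resulting matrix is $\mu\mathbf 1_{\mathcal K_1}\mathbf 1_{\mathcal K_2}^T$ plus standard Gaussian noise.

Let $q=\lceil24\log n\rceil$, and adjoin $q-1$ fresh standard Gaussian matrices. Entry by entry, apply an orthogonal $q\times q$ matrix whose first column is constant and positive. This produces independent matrices $X_1,\dots,X_q$, each with mean $(\mu/\sqrt q)\mathbf 1_{\mathcal K_1}\mathbf 1_{\mathcal K_2}^T$ and standard Gaussian noise. We perform Steps 2 and 3 independently for each of them, denoted by $X$.

*Step 2: hiding the clique among other blocks.* Fix disjoint $P,Q\subset V_O$ of size $\lfloor N/2\rfloor$, and let $K=\lfloor N/(4\kappa)\rfloor$. Choose uniformly at random disjoint sets $P_1,\dots,P_{K-1}\subset P$ of size $m_1$, and disjoint sets $Q_1,\dots,Q_{K-1}\subset Q$ of size $m_2$.

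At least $N/4\ge r$ agents remain on each side. Choose uniformly random injections $f$ of $U_1$ into the rest of $P$, and $g$ of $U_2$ into the rest of $Q$. Put $P_K=f(\mathcal K_1)$ and $Q_K=g(\mathcal K_2)$. We do not know this last block, but the $K$ blocks form a uniformly random sequence of disjoint blocks.

Set $w=\mu/(C_4\sqrt{qn})$, with $C_4$ specified below, and $L=\lceil\log_d\kappa\rceil$. For large $n$,

$$
\rho^2(\rho/d)^L\ge c\kappa^{-1/(1-\alpha)}\ge cn^{-1/2}\ge w .
$$

Lemma 3 therefore realizes these blocks, and $\theta=m_1w$ is of order $n^{-\alpha/2}/\log n$. Take $a_L=0$, $a_O=e-(1+\sigma)Be$, $\xi_L=0$, and $\xi_O$ standard normal. The outcomes of this instance satisfy

$$
y_O=e+x_O+\xi_O+B\big(y_O-(1+\sigma)e\big).\tag{8}
$$

*Step 3: simulating the data.* Draw all coin flips. Outcomes outside $f(U_1)$ involve only known blocks, so we generate them directly from (8).

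Let $Y$ be the $r\times n$ matrix with entries $y_{g(u)}^{(t)}-1-\sigma$, for $u\in U_2$. These entries are independent, centered, and sub-Gaussian with an absolute constant. Hence $\|Y\|_2\le C_4\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin 2018, Theorem 4.4.5). Abort if this fails.

Otherwise, draw a matrix $Z$ with independent centered Gaussian rows of covariance $I-Y^TY/(C_4^2n)$. Conditionally on the simulated data,

$$
\frac{XY}{C_4\sqrt n}+Z\ \overset{d}{=}\ w\mathbf 1_{\mathcal K_1}\mathbf 1_{\mathcal K_2}^TY+\text{a standard Gaussian matrix}.
$$

Adding $1+x_i^{(t)}$ to the entries gives outcomes on $f(U_1)$ with exactly the law required by (8). The simulation errors over all repetitions total $o(1)$, so we may analyze the exact experiment.

*Step 4: recovering the clique.* Run the policy on the simulated data, and classify the senders as in Lemma 4. For small $c_2$, the expected number of errors is at most $N/96$. There are at least $N/24$ active senders and at least $N/4$ inactive ones.

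Given $B$, exchangeability shows that $g(u)$ is uniform on the active senders if $u\in\mathcal K_2$, and uniform on the inactive senders otherwise. The law of the data depends on the blocks and injections only through $B$. Consequently, each $g(u)$ is misclassified with probability at most $1/4$.

The $q$ repetitions are independent given the clique. A majority vote therefore recovers $\mathcal K_2$, except with probability $re^{-q/8}+o(1)=o(1)$. With probability at least $1-2r\,2^{-\kappa/3}$, no vertex outside the clique is adjacent to all of $\mathcal K_2$. Adding the common neighbors of $\mathcal K_2$ then recovers the whole clique in polynomial time, a contradiction. ∎

## Appendix D. Proofs of Section 5

**Proof of Lemma 3.** For each $k$, create latent agents $(s,\omega)$ with $0\le s\le L$ and $\omega\in\{1,\dots,d\}^L$. Agent $(s-1,\omega)$ influences $(s,\omega')$ with weight $\rho/d$ whenever the two words agree outside coordinate $s$. Each input $(0,\omega)$ then has exactly one path to each output $(L,\omega')$.

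Link the members of $Q_k$ to distinct inputs with weight $w/(\rho(\rho/d)^L)\le\rho$. Link distinct outputs to the members of $P_k$ with weight $\rho$. All degrees are at most $d$, and all row and column sums are at most $\rho$. The only paths between observable agents run from $Q_k$ to $P_k$, and each has weight $w$. Thus $H=I-B$. Since $B^2=0$, we have $W=I+B$. ∎

**Proof of Lemma 4.** We have $\|B\|_\star\le2\theta$ and $v=Wa_O=e+(1-s)Be$. In particular, $v_j=1$ on $Q$ and $\|v-e\|_\infty\le2\theta$.

For advertising, the optimum is $p^\star=e+B^Te$. It equals $1+\theta$ at active senders and $1$ at inactive senders.

For pricing, the unconstrained optimum solves $(2I+B+B^T)p^\star=v$. A Neumann series gives $\|p^\star-e/2\|_\infty\le C\theta\le1/4$, so it is feasible. For $j\in Q$,

$$
p_j^\star=\tfrac12-\tfrac12(B^Tp^\star)_j .
$$

This equals $1/2$ at inactive senders and is at most $1/2-\theta/8$ at active senders.

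In both problems, a misclassified sender has $|\hat p_j-p_j^\star|\ge\theta/16$. Also, $\|B\|_2\le1/2$ gives $NR(\hat p)\ge\frac12\|\hat p-p^\star\|_2^2$. Each error thus contributes at least $\theta^2/512$ to $NR(\hat p)$. ∎
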